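# Exact MRF Energy Minimization on Grids Remains NP-Hard under Small Constant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact energy minimization for Markov random fields on the two-dimensional grid, with adversarial pairwise potentials and i.i.d. random unary potentials. The Imry–Ma argument suggests that in two dimensions noise of any fixed strength makes all dependencies short-ranged, and hence makes the problem easy.

We prove that this fails when the noise level is a sufficiently small constant. With four labels and pairwise potentials in $\{0,1\}$, no polynomial-time algorithm finds a minimizer with probability $1/2$ on every such model, unless NP = RP. This holds for every efficiently samplable noise law with small enough fourth central moment. We also obtain one fixed, spatially inhomogeneous model on $\mathbb Z^2$ in which, under small continuous noise, the optimal label of the origin depends on arbitrarily distant boundary conditions with probability close to one. Both results come from a recursive construction that reduces the effective noise tenfold at every scale.

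## 1 INTRODUCTION

Our subject is the MAP labeling problem

$$\min_{x}\ \sum_{v\in\mathcal V}\theta_{v,x_v}+\sum_{uv\in\mathcal E}\theta_{uv,x_{uv}} \tag{1}$$

on a square grid with $n$ pixels. It is NP-hard [5, 7], but instances from vision are often solved exactly. Savchynskyy, Schmidt, Kappes and Schnörr [18] designed their diminishing smoothing method for such grids, aiming at efficiency on average. It certifies an exact minimizer on one stereo instance and leaves a large integer gap on a four-label grid with random potentials. This raises the question of whether randomness in the data makes (1) tractable on grids, by a tighter relaxation or by any other method.

Earlier positive results assume strong noise [13], closeness to a stable instance [16], or few competing fractional vertices [17]. For noise that is weak but independent of $n$, both usual ways of proving hardness fail.

(i) **Hardness of approximation.** Noise of size $o(1/n)$ cannot disturb an integer-valued instance; see [6] for the general theory of polynomially small noise. On general graphs, APX-hardness extends this to constant noise. On grids, however, cutting into blocks gives additive error $\varepsilon n$ in polynomial time.

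(ii) **Thick wires.** An $\ell\times\ell$ block that stores one bit costs about $\ell$ to cut. Noise of level $\sigma$ favours one value of the bit by about $\sigma\ell$. Thickening therefore does not improve the ratio of noise to coupling.

The second obstacle is the Imry–Ma phenomenon [14]. Aizenman and Wehr [2] proved that in two dimensions, spatial averages of the observables coupled to the noise do not depend on boundary conditions. Dario, Harel and Peled [9] quantified this, treated inhomogeneous models, and asked whether the averaging can be dropped. For the ferromagnetic Ising model it can, and boundary influence decays exponentially at every noise level [1, 10].

We get around this obstacle by giving each stored bit many nearly orthogonal encodings. A minimizer picks the encoding that the noise favours most. The minimum of many independent Gaussian variables fluctuates much less than any one of them, so both values of the bit receive almost the same energy. A constant gain suffices, because the construction can be applied to itself.

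Three borrowed ideas enter: hierarchical self-simulation [12, 11], masking by secret sharing [15], and superconcentration of Gaussian extremes [8]. A link between sensitivity to disorder and small energy differences of competing ground states appears in [4].

**Contribution.** Below, "small" refers to an absolute constant, which is tiny and which we do not compute.

1. We simulate noiseless planar networks of parity constraints by noisy four-label grid models, with polynomial overhead (Theorems 1 and 2).
2. We prove that (1) is NP-hard under randomized reductions for small i.i.d. unary noise and adversarial pairwise potentials in $\{0,1\}$ (Theorem 3). The result extends to two labels with potentials in $[0,1]$, and there also to small bounded noise on all table entries (Corollary 1).
3. We exhibit an inhomogeneous model on $\mathbb Z^2$ in which the influence of the boundary on a single pixel does not decay under small continuous noise (Theorem 4).

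**Paper Organization.** Section 2 introduces networks and a probabilistic lemma. Section 3 builds the gadgets, and Section 4 shows that they diminish the noise. Section 5 derives the main results, and Section 6 concludes.

## 2 PRELIMINARIES

Write $\|Z\|_4=(\mathbb EZ^4)^{1/4}$. A *noisy grid model* has four labels per pixel, fixed pairwise potentials in $\{0,1\}$, and i.i.d. unary potentials $\theta_{v,a}$. Its *noise level* is $\sigma=\|\theta_{v,a}-\mathbb E\theta_{v,a}\|_4$.

**Networks.** A *network* is a finite subgraph of $\mathbb Z^2$. Its vertices are called *tiles*. Each tile $v$ has a *type*: its set of incident directions, together with a nonempty affine space $R_v$ of dimension at most 2 over $\mathbb F_2$, listing the allowed bit tuples on its edges. The linear part of $R_v$ is $R_v^0$. Examples are wires, negations, constants, equality of all incident bits, the parity of three bits, and the crossing of two wires.

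An *assignment* $y$ gives a bit to each edge, and $y_v$ is its restriction to the edges at $v$. Let $d_v(y_v)$ be the Hamming distance from $y_v$ to $R_v$. The *penalty* is $P(y)=\sum_v d_v(y_v)$, with minimum $P^*$. A *solution* has penalty zero. A *homogeneous solution* has $y_v\in R_v^0$ for all $v$.

**From Networks to MRFs.** Take a square containing the network as the pixel grid. At each tile, map the four labels onto $R_v$ by a map $\tau_v$ with fibres of equal size. On a network edge $e=uv$, let the pairwise potential be 1 if $\tau_u(x_u)_e\ne\tau_v(x_v)_e$, and 0 otherwise. All other pairwise potentials vanish, so pixels outside the network can be ignored. Put

$$f_v(y_v)=\min_a\{\theta_{v,a}+|y_v-\tau_v(a)|\},\qquad F_0(y)=\sum_v f_v(y_v), \tag{2}$$

where $|\cdot|$ is the Hamming weight. Minimizing over $y$ first recovers the energy (1). Hence a MAP labeling yields a minimizer of $F_0$ if each edge takes the bit of its left or lower endpoint.

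**Definition 1** *Random functions $f_v$ are $r$-admissible if*

*(i) they are independent, with laws depending only on the type;*

*(ii) $f_v(\cdot+z)$ has the same law as $f_v$ for every $z\in R_v^0$;*

*(iii) flipping one bit changes $f_v$ by at most 2;*

*(iv) $\big\|\min_{c\in\mathbb R}\max_{y_v}|f_v-c-d_v|\big\|_4\le r/2$.*

The functions (2) are $3\sigma$-admissible. For (ii), a shift by $z$ is induced by a permutation of the labels. For (iv), the deviation is at most $\max_a|\theta_{v,a}-\mathbb E\theta_{v,a}|$, whose norm is at most $\sqrt2\,\sigma$.

**Fluctuations of a Minimum.** Let $\gamma_N=\|\min_\omega Z_\omega-\mathbb E\min_\omega Z_\omega\|_4$ for a standard Gaussian vector $Z\in\mathbb R^N$. Then $\gamma_N\to0$. Indeed, the variance of the minimum is $O(1/\log N)$ [8], and its eighth central moment is bounded by Gaussian concentration.

**Lemma 1** *For each $N$ there is $M_0$ with the following property. Let $X_1,\dots,X_M\in\mathbb R^N$, $M\ge M_0$, be independent centered vectors. Suppose each covariance matrix is a multiple of the identity and each coordinate has $\|\cdot\|_4\le B$. Then $Y=\min_\omega\sum_iX_i(\omega)$ satisfies*
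$$\|Y-\mathbb EY\|_4\le2\gamma_NB\sqrt M .$$

**Proof.** Let $B=1$, and suppose there are counterexamples with $M\to\infty$. Along a subsequence, the covariance of $V=M^{-1/2}\sum_iX_i$ tends to $aI$ with $a\le1$. By Lyapunov's central limit theorem, $V$ converges in law to $\sqrt aZ$.

Expanding the fourth power gives $\mathbb EV(\omega)^4\to3a^2$, which is the fourth moment of the limit. So these fourth powers are uniformly integrable, and the first four moments of $\min_\omega V(\omega)$ converge. Its centered norm therefore tends to $\sqrt a\,\gamma_N<2\gamma_N$, a contradiction. □

## 3 GADGET CONSTRUCTION

The gadgets depend on integers $\nu,m,q$, which are fixed in (4) below. Put
$$N=2^\nu,\qquad H=16^{\nu+1},\qquad W=qm,\qquad \Lambda=W-1 .$$
Edges leaving a gadget are its *ports*.

**Plain Gadgets.** There are two kinds, both $W\times W$ arrays.

- The *gate* of type $R$ has a tile of type $R$ at each position $(i,i)$, $i\le\Lambda$. From each of these tiles, a straight line runs to a port in every direction used by $R$. Off-diagonal positions accordingly hold a crossing, a wire, or nothing.
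- The *hub* is a full grid of equality tiles. Rows $1,\dots,\Lambda$ have a port at both ends. Row $W$ has none.

A *logical value* $t$ is a tuple in $R$ for a gate and a bit for a hub. It determines one solution, in which all ports on a side carry the corresponding bit of $t$.

**Masking.** Divide a plain gadget into $q\times q$ *cells* of side $m$. Set aside the cells that meet the boundary or the diagonal. Within a row of cells, the remaining cells on the same side of the diagonal are identical. Group them into *batches* of $H$ cells, with fewer than $H$ left over. The cells in batches are called *masked*. At most $(2H+5)q$ cells are unmasked.

Now modify the gadget in three steps.

1. Expand each position into a $3\times3$ block, and insert *streets* of width $w$ between cells. In an unmasked cell, put each tile at the last diagonal position of its block. In a masked cell, put a copy at each of the three diagonal positions. Prolong all edges straight, using wires and crossings. A masked cell thus becomes three interleaved copies of itself. We call the tiles in its $3m\times3m$ area *bulk tiles*. **Each bulk tile touches at most two of the three copies.**

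2. Wherever a plain edge leaves a masked cell, add its three copies in the street, using a bend and two parity tiles. The sum continues as a single line.

3. Distribute $\nu$ free bits, the *seed* $\omega$, along the streets to the right of the first column of cells. Match the $H$ cells of each batch with the $H$ affine maps $\mathbb F_2^\nu\to\mathbb F_2^4$. At a street corner next to each masked cell, compute the image $\mu$ of $\omega$ under its map, and send $\mu$ around the cell on four wires. Before each addition in step 2, tie copies 1 and 2 to $\mu_1,\mu_2$ by equality tiles. For the vertical lines of a gate, use $\mu_3,\mu_4$ instead.

A street holds $O(\nu)$ parallel wires, and a corner holds a constant number of circuits whose size depends only on $\nu$. Hence $w$ depends only on $\nu$. For $m\ge\max(2w,8)$, all gadgets are squares of a common side $\ell_0\le4\Lambda$, with matching port positions. From now on, "gate" and "hub" refer to these masked versions.

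The *cut* of a hub consists of the $W$ horizontal edges crossing a vertical line through the middle of its first column of cells. It separates the left ports from the right ports.

**Substitution.** A *link* consists of two hubs side by side, joined through a column of $\Lambda$ wire tiles. Vertical links are the transposes of horizontal ones. Given a network, replace each tile by its gate and each edge by a link. The edges between a gate and a link belong to the link. The result is again a network, larger by the linear factor $b=3\ell_0+1$.

A gate together with its links has at most $s:=150\Lambda^2$ tiles. Each gadget, together with an adjacent joining column, has at most $\delta\Lambda^2$ non-bulk tiles, where

$$\delta=O(w/m+H/q). \tag{3}$$

If one of the two cuts is chosen in every link, the *territory* of a gate consists of the gate and the parts of its links up to the chosen cuts.

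**Lemma 2**

*(i) A gadget has exactly one solution for each logical value $t$ on its ports and each seed $\omega$. This solution is affine in $(t,\omega)$. In a hub, it equals $t$ on the cut.*

*(ii) Fix arbitrary values on the ports of a hub. Its minimum penalty is at most $\Lambda$, and every minimizer is constant on the cut.*

*(iii) Fix a bit $t_e$ on all edges of each cut bounding the territory of a gate of type $R$. The minimum penalty of the territory is $\Lambda\,d(t,R)$, where $d$ is the Hamming distance.*

**Proof.** Given $y$, choose a nearest allowed tuple at each tile. Call a tile–edge incidence a *defect* if this tuple disagrees with $y$ there. The penalty is the number of defects.

Decode a tuple for each plain tile by taking the tuple of its single copy, or the sum over its three copies. A plain edge is *broken* if the decoded tuples at its ends disagree. A port is broken if the decoded tuple disagrees with its prescribed value. Each plain edge has its own set of prolongation and addition edges, and these sets are disjoint. If a plain edge is broken, its set contains a defect.

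(i) Without defects, the decoded tuples form the plain solution. The seed determines the masks, and the masks determine copies 1 and 2 of every masked cell. Copy 3 is then determined by the sum. Conversely, these values satisfy every tile.

(ii) Let $\alpha\le\Lambda$ be the number of ports with the minority value. Starting from a solution with the majority value, we obtain penalty at most $\alpha$. So a minimizer has at most $\alpha<W$ broken plain edges.

Some decoded row is therefore constant, say equal to $a$. No row is constant with the other value, since then all $W$ columns would be broken. Thus every row contains the value $a$, and each port different from $a$ accounts for its own broken horizontal edge. This already gives at least $\alpha$ broken edges.

It follows that no vertical edge is broken, so all decoded values equal $a$. All defects then belong to ports, and the cut carries $a$.

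(iii) For each $i\le\Lambda$, the tuple at the $i$-th diagonal tile differs from $t$ in at least $d(t,R)$ directions. In each such direction, the $i$-th line from that tile to the cut contains a defect. These lines are edge-disjoint, which gives the lower bound. For the upper bound, give the gate a logical value nearest to $t$, give each link its value $t_e$, and pay one unit for each mismatched port. □

**Parameters.** Choose first $\nu$, and then $m$ and $q$, so large that each gadget has at least $M_0(N)$ batches and

$$18\big(48\gamma_N+6N^{1/4}\sqrt\delta\big)\le\tfrac1{30},\qquad \frac{32\,s^{1/4}}{\Lambda}\le\tfrac1{30}. \tag{4}$$

This is possible by (3) and $\gamma_N\to0$. All gadget parameters are now absolute constants.

## 4 DIMINISHING THE NOISE

Let $\mathcal N_J$ be any network, and obtain $\mathcal N_j$ from $\mathcal N_{j+1}$ by substitution for $j=J-1,\dots,0$. Equip $\mathcal N_0$ with $r_0$-admissible functions. Put

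$$r_j=10^{-j}r_0,\qquad A=18s^{5/2},\qquad \eta_j=A\sum_{i<j}r_i .$$

We always take $r_0$ so small that $Ar_0\le1/8$ and $\eta_j(2\Lambda+1)<1/2$ for all $j$.

### 4.1 EFFECTIVE ENERGIES

The noise will overwhelm some gadgets. To account for this exactly, we declare some edges of $\mathcal N_j$ *fused*. The connected components formed by the fused edges are *clusters*, and a tile with no fused edge is a *single* cluster. The energy at level $j$ has the form
$$F_j=\sum_Qf_Q,$$
where $f_Q$ depends on the unfused edges incident to the cluster $Q$. At level 0 no edge is fused.

For a single tile $v$ of level $j$, let $c_v$ be the average of $f_v$ over $R_v$. Define its noise on allowed tuples and its excess error on forbidden tuples by

$$g_v=(f_v-c_v)\big|_{R_v},\qquad h_v=\max_{y_v\notin R_v}\big(|f_v-c_v-d_v|-\eta_jd_v\big)_+ .$$

An empty maximum is zero. For tiles that are not single, set $g_v=0$ and $h_v=0$. Let $\Delta_v=h_v+\max|g_v|$. Every single tile then satisfies

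$$|f_v-c_v-d_v|\le\eta_jd_v+\Delta_v . \tag{5}$$

**Passing to the Next Level.** A hub in $\mathcal N_j$ is *clean* if all its tiles are single and their values $\Delta_v$ sum to at most $1/4$. An edge of $\mathcal N_{j+1}$ is fused if neither of its two hubs is clean. Otherwise we choose the cut of its first clean hub. Set

$$F_{j+1}(t)=\frac1\Lambda\min\big\{F_j(y):\ y=t_e\text{ on the chosen cut of each unfused edge }e\big\}. \tag{6}$$

The chosen cuts contain no fused edge of level $j$. So the minimization separates into one term $f_Q$ for each cluster of level $j+1$.

The *footprint* of a tile or edge is the set of level-0 tiles that descend from it. Footprints of distinct objects of the same level are disjoint.

**Lemma 3** *The following hold at every level $j$.*

*(i) Every minimizer of $F_j$, $j<J$, is constant on the cut of each clean hub. Its values on the chosen cuts minimize $F_{j+1}$.*

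*(ii) Flipping one edge changes each $f_Q$ by at most $K_j=2\cdot3^j$.*

*(iii) Whether an edge is fused is determined by its footprint. The function $f_Q$ is determined by the footprints of the tiles of $Q$ and their incident edges. These rules are invariant under translation.*

*(iv) Let $z$ be a homogeneous solution on a set $T$ of tiles. There is a law-preserving transformation of the level-0 functions that preserves which edges at $T$ are fused and replaces $f_Q$ by $f_Q(\cdot+z)$ for every cluster $Q\subseteq T$.*

**Proof.** (i) Fix the port values of a clean hub, and let $\alpha\le\Lambda$ be its minimum penalty. By (5), any assignment of larger penalty has energy exceeding that of a penalty minimizer by at least
$$(1-\eta_j)(\alpha+1)-(1+\eta_j)\alpha-\tfrac12>0 .$$
So an energy minimizer also minimizes the penalty of the hub. Now apply Lemma 2(ii) and (6).

(ii) Flipping $t_e$ flips $W$ edges, each of which affects at most two clusters, and $2W/\Lambda\le3$.

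(iii) This follows by induction from the definitions.

(iv) At level 0 this is Definition 1(i) and (ii). For the induction step, lift $z$ to the gates of $T$ and their links. In each gadget, take the difference of two solutions with the same seed whose logical values differ by the relevant part of $z$. The lift is a homogeneous solution and equals $z_e$ on the cuts of the link $e$.

The corresponding transformation preserves every $\Delta_v$ in these gadgets. Hence it preserves cleanliness and the chosen cuts. By (6), it shifts $f_Q$ by $z$. □

### 4.2 CONTRACTION

**Theorem 1** *There are absolute constants $C$ and $r^*>0$ such that, for $r_0\le r^*$, every edge $e$, tile $v$ and tuple $t\in R_v$ of every level $j$ satisfy*

$$\Pr(e\text{ is fused})\le r_j^6,\qquad\|h_v\|_4\le r_j,\qquad\|g_v(t)\|_4\le r_j . \tag{7}$$

*Moreover, each hub in $\mathcal N_j$ fails to be clean with probability at most $Cr_j^4$.*

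**Proof.** At level 0, (7) follows from Definition 1(iv). Assume (7) at level $j$ and write $r=r_j$. Since $|R_v|\le4$, we have $\|\Delta_v\|_4\le3r$.

By Lemma 3(iv), $\mathbb Eg_v(t)$ is the same for all $t\in R_v$, and hence it is zero. By Lemma 3(iii), the pairs $(g_v,h_v)$ are independent over tiles of the same checkerboard colour. Expanding the fourth moment within each colour gives

$$\Big\|\sum_{v\in T}g_v(t_v)\Big\|_4\le3r\sqrt{|T|} \tag{8}$$

for any fixed set $T$ and fixed tuples $t_v\in R_v$.

*Step 1: fused edges.* By the union bound and Markov's inequality, a hub fails to be clean with probability at most $4sr^6+(12sr)^4\le Cr^4$. The two hubs of a link share no tile or edge, so they fail independently. An edge of level $j+1$ is therefore fused with probability at most $C^2r^8\le(r/10)^6$, provided $r^*$ is small.

Now fix a tile $V$ of level $j+1$. Let $T$ be the set of tiles in its gate and links, and put $S=\sum_{v\in T}\Delta_v$. Let $\mathcal B$ be the event that some edge at $T$ is fused. If $V$ is not single, then $g_V$ and $h_V$ vanish, so the pointwise bounds on them below hold trivially.

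*Step 2: the event $\mathcal B$.* Lemma 3(ii) bounds $|g_V|$ and $h_V$ by $6K_{j+1}$. The contribution of $\mathcal B$ to either norm is thus at most
$$6K_{j+1}(4sr^6)^{1/4}\le r/30 .$$
The last inequality holds for all $j$ once $r^*$ is small, because $3<\sqrt{10}$.

*Step 3: a tail bound.* We claim that

$$\|(S-Ar)_+\|_4\le8s^{1/4}r . \tag{9}$$

Within one colour, the sum of the $\Delta_v$ is at most the largest term plus $s$ times the second largest term $Z$. The largest term has norm at most $3s^{1/4}r$. By independence, $\Pr(Z>u)\le(81sr^4/u^4)^2$. Integrating gives $\|(Z-9s^{3/2}r)_+\|_4\le r/s$. Adding the two colours proves (9).

*Step 4: forbidden tuples.* Outside $\mathcal B$, suppose $V$ is single. By (5) and Lemma 2(iii),
$$\Big|\Lambda f_V(t)-\sum c_v-\Lambda d_V(t)\Big|\le\eta_j\Lambda d_V(t)+S,$$
where the sum runs over the territory. Averaging over $t\in R_V$ locates $c_V$, and we obtain

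$$|f_V-c_V-d_V|\le\eta_jd_V+2S/\Lambda . \tag{10}$$

Forbidden tuples have $d_V\ge1$, and $\eta_{j+1}=\eta_j+Ar$. Hence $h_V\le2(S-Ar)_+/\Lambda$ outside $\mathcal B$. Together with (9), (4) and Step 2, this gives $\|h_V\|_4\le r/10$.

*Step 5: allowed tuples, large noise.* Suppose $\mathcal B$ fails and $S>1/4$. Since $Ar\le1/8$, (10) gives
$$|g_V|\le 2S/\Lambda\le4(S-Ar)_+/\Lambda .$$
By (9) and (4), this event contributes at most $r/30$ to $\|g_V(t)\|_4$.

*Step 6: allowed tuples, small noise.* It remains to treat the event that $\mathcal B$ fails and $S\le1/4$. On this event all hubs in $T$ are clean, so the territory is a fixed set $T_0$. For $t\in R_V$, (5) shows that a minimizer on $T_0$ has penalty zero. Define, on the whole probability space,

$$\Psi(t)=\min\Big\{\sum_{v\in T_0}g_v(y_v):\ y\text{ is a solution on }T_0\text{ with cut values }t\Big\}.$$

On our event, $\Lambda g_V(t)$ equals $\Psi(t)$ minus the average of $\Psi$ over $R_V$. By Lemma 2(i), the minimum in $\Psi$ is taken separately over the seeds of at most nine gadgets. By Lemma 3(iv), $\mathbb E\Psi(t)$ does not depend on $t$.

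In a masked cell, the three copies of a line with plain value $a$ carry $\mu_1$, $\mu_2$ and $a+\mu_1+\mu_2$, or the same with $\mu_3,\mu_4$. If $\mu$ is uniform, the joint law of any two copies does not depend on $t$. Hence, for a bulk tile $v$, the average $\bar g_v$ of $g_v$ over $\mu$ does not depend on $t$. **This holds for every realization of the noise.** Let $\Gamma$ be the sum of $\bar g_v$ over the bulk tiles of $T_0$.

Fix $t$. For a masked cell, let $U(\mu)$ be the sum of $g_v-\bar g_v$ over its bulk tiles. The random function $U$ is centered and satisfies $\sum_\mu U(\mu)=0$. These functions are independent across cells and identically distributed within a batch.

For a batch, put
$$X(\omega)=\sum_\phi U_\phi(\phi(\omega)),$$
where $\phi$ runs over the $H$ affine maps. For $\omega\ne\omega'$, the pair $(\phi(\omega),\phi(\omega'))$ takes every value equally often. Therefore

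$$\mathbb EX(\omega)X(\omega')=\frac H{256}\,\mathbb E\Big(\sum_\mu U(\mu)\Big)^2=0 .$$

Likewise, $\mathbb EX(\omega)^2$ does not depend on $\omega$. By (8), $\|X(\omega)\|_4\le6r\sqrt{9m^2H}$.

A gadget has at most $q^2/H$ batches. By Lemma 1, the minimum over $\omega$ of the sum of its batch vectors has centered norm at most $36\gamma_NrW\le48\gamma_Nr\Lambda$.

The non-bulk tiles of the gadget change this minimum by at most the maximum over $\omega$ of their absolute total. By (8), that maximum has norm at most $3N^{1/4}\sqrt\delta\,r\Lambda$, and centering at most doubles it. Summing over the gadgets, and using $\mathbb E\Gamma=0$, gives

$$\|\Psi(t)-\Gamma-\mathbb E\Psi(t)\|_4\le9\big(48\gamma_N+6N^{1/4}\sqrt\delta\big)\,r\Lambda .$$

Both $\Gamma$ and $\mathbb E\Psi(t)$ cancel when we subtract the average over $t$. By (4), this event contributes at most $r/30$ to $\|g_V(t)\|_4$.

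Steps 2, 5 and 6 together give $\|g_V(t)\|_4\le r/10$, which completes the induction. □

**Reading the Result.** For an edge $e_J$ of $\mathcal N_J$, let $e_j$ be a fixed middle edge of the cut in the first hub of $e_{j+1}$. We call $e_0$ the *probe* of $e_J$.

**Theorem 2** *For every $\varepsilon>0$ there is $r_0>0$ with the following property. Let $\mathcal N_J$ have $k\le10^J$ tiles, and let $\mathcal N_0$ carry $r_0$-admissible functions. Then there are events $\mathcal A$ and $\mathcal A_e$, one for each edge $e$ of $\mathcal N_J$, each of probability at least $1-\varepsilon$, such that:*

*(i) on $\mathcal A$, every minimizer of $F_0$ induces an assignment $y$ of $\mathcal N_J$ with $P(y)<(1+\varepsilon)P^*+1$;*

*(ii) on $\mathcal A\cap\mathcal A_e$, that minimizer has the value $y_e$ at the probe of $e$.*

**Proof.** Let $\mathcal A$ be the event that no edge of $\mathcal N_J$ is fused and $\sum_v\Delta_v\le1/4$ at level $J$. It fails with probability at most $2kr_J^6+12kr_J\le14r_0$. By Lemma 3(i), a minimizer of $F_0$ induces a minimizer $y$ of $F_J$. By (5),
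$$(1-\eta_J)P(y)\le(1+\eta_J)P^*+\tfrac12 .$$
Since $\eta_J\le2Ar_0$, this gives (i) for small $r_0$.

Let $\mathcal A_e$ be the event that the first hubs of $e_J,\dots,e_1$ are all clean. It fails with probability at most $C\sum_jr_j^4$. Lemma 3(i) gives (ii). □

## 5 HARDNESS AND BOUNDARY INFLUENCE

We use the following known result [3]: there is $\varepsilon_0>0$ such that approximating Max-Cut on cubic graphs within the factor $1-\varepsilon_0$ is NP-hard.

In the hardness statements, the noise law is assumed to be samplable in polynomial time. Examples are Gaussian and uniform laws rounded to polynomially many bits.

**Theorem 3** *There are absolute constants $\sigma_0,c>0$ with the following property. Fix a samplable noise law of level at most $\sigma_0$. Consider an algorithm that, for every noisy grid model with this law, returns a MAP labeling with probability at least $1/2$ over the noise and its own coins.*

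*(i) If it runs in polynomial time, then NP = RP.*

*(ii) If it runs in time $O(2^{n^c})$, then the randomized exponential time hypothesis fails.*

**Proof.** Take a cubic graph on $p$ vertices, and let $u^*$ be the least number of uncut edges over all bipartitions. Draw the graph as a network $\mathcal N_J$ of side $O(p)$:

- each vertex becomes an equality tile;
- each edge becomes a line with one negation, with crossing tiles where lines meet;
- the fourth edge of each vertex tile, its *output*, ends in an unconstrained tile.

A bipartition with $u$ uncut edges gives an assignment of penalty at most $u$. Conversely, given $y$, the nearest tuples at the vertex tiles define a bipartition. Suppose it has $u$ uncut edges and disagrees with $u'$ outputs. Each uncut edge has a defect on its line, so

$$u+u'\le P(y). \tag{11}$$

In particular, $P^*=u^*\le3p/2$.

Fix a small constant $\varepsilon>0$. Take $r_0$ from Theorem 2 and put $\sigma_0=r_0/3$. Choose the least $J$ allowed in that theorem, so that $J=O(\log p)$. The model of $\mathcal N_0$ has side $O(pb^J)$, which is polynomial in $p$. Build it, sample the noise, run the algorithm, and read a bipartition from the probes of the outputs.

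By Markov's inequality, with probability at least $0.9$ the event $\mathcal A_e$ fails for at most $10\varepsilon p$ outputs. With probability at least $1/2-0.1-\varepsilon\ge1/3$, this bound holds, $\mathcal A$ occurs and the algorithm succeeds. Changing one vertex affects three edges. By (11) and Theorem 2, the number of uncut edges in our bipartition is then at most

$$u+3u'+30\varepsilon p\le u^*+35\varepsilon p+3 .$$

The maximum cut has at least $3p/4$ edges. For small $\varepsilon$ and large $p$, we therefore achieve the ratio $1-\varepsilon_0$. Repetition amplifies the success probability.

In case (i) this gives NP $\subseteq$ BPP, and hence NP = RP. The composed reduction from 3-SAT has a fixed polynomial size bound, which gives (ii) for small $c$. □

**Corollary 1** *With smaller constants, Theorem 3 also holds for grids with two labels and fixed unary and pairwise tables in $[0,1]$, under either of these perturbations:*

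*(a) i.i.d. noise of level at most $\sigma_0$ added to every unary entry;*

*(b) i.i.d. noise bounded in absolute value by $\sigma_0$ added to every unary and pairwise entry.*

**Proof.** We only need another realization of admissible functions.

For each type $R$ there is a binary grid patch of constant size, with one port pixel per direction, whose minimum energy given the ports is 0 on $R$ and at least 4 elsewhere. To obtain it, draw a planar Boolean circuit that tests membership in $R$. Implement copying and negation by pairwise terms, and implement $z=x\wedge y$ by the penalty $xy-2xz-2yz+3z$. Penalize rejection and scale the result.

For each tile, the reduction draws $z_v\in R_v^0$ uniformly and independently. It joins adjacent ports by a unit penalty for disagreement of the values $\text{ports}+z_v$. In case (a) this gives
$$f_v(y_v)=\min\{\text{noisy patch energy}+|y_v+z_v-\text{ports}|\}.$$
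These functions are independent, change by at most 1 per bit, and lie within $O(\sigma_0)$ of $d_v$ in the sense of Definition 1(iv). Their laws are shift invariant because of $z_v$.

In case (b), separate the patches by corridors one pixel wide. The pixel between two ports represents $y_e$ and is joined to each of them by a unit penalty. Pin every other pixel outside the patches by a unit unary penalty, which small bounded noise cannot overcome. Assign the noise on the bond between $y_e$ and a port to that port's tile. Assign the remaining noise involving $y_e$ to its left or lower tile. The resulting functions are again admissible, since relabeling $y_e$ permutes i.i.d. entries.

Finally, shift and rescale all fixed tables into $[0,1]$. □

**Theorem 4** *There is a fixed assignment of pairwise potentials in $\{0,1\}$ to $\mathbb Z^2$, with four labels, that has the following property. For every $\varepsilon>0$ and every atomless i.i.d. unary noise of level at most $\sigma_1(\varepsilon)>0$, with probability at least $1-\varepsilon$, every box $[-\ell,\ell]^2$ has two boundary labelings whose minimizers differ at the origin.*

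**Proof.** Let $\mathcal N_J$ be a horizontal wire with two edges and unconstrained ends. Consider the left pixel of either probe.

The substitution replaces each position by a $b\times b$ block determined by its type. Moreover, $e_j$ occupies a fixed position in the hub of $e_{j+1}$, at distance more than 2 from the boundary of that hub. So the potentials within distance $b^j-1$ of the probe pixel are the same for both probes and for all $J>j$. Placing this pixel at the origin defines the potentials on all of $\mathbb Z^2$.

Fix $\ell$. Let $\mathcal D_\ell^a$ be the event that, for every boundary labeling of the box, the minimizer gives the probe the bit $a$. The all-one homogeneous solution of $\mathcal N_J$ lifts to a homogeneous solution of $\mathcal N_0$ that flips the probe. The induced permutations of labels preserve the pairwise potentials and the noise law. Hence $\Pr(\mathcal D_\ell^0)=\Pr(\mathcal D_\ell^1)=:\pi_\ell$.

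For large $J$, the boxes around the two probes are disjoint. In a MAP labeling, the probes therefore disagree with probability at least $2\pi_\ell^2$. On the other hand, $P^*=0$, so Theorem 2 with accuracy $\varepsilon^2/6$ bounds this probability by $\varepsilon^2/2$. Thus
$$\Pr(\mathcal D_\ell^0\cup\mathcal D_\ell^1)=2\pi_\ell\le\varepsilon .$$

Minimizers are almost surely unique, and the events $\mathcal D_\ell^0\cup\mathcal D_\ell^1$ increase with $\ell$. Their union over all $\ell$ therefore has probability at most $\varepsilon$. □

Theorem 4 is consistent with [2, 9]. Those results control spatial averages with deterministic weights. Our states differ in patterns that depend on the noise through the seeds.

## 6 CONCLUSIONS

Small constant noise does not make exact energy minimization on grids tractable, unless NP = RP. Under the same assumption, no polynomial-time combination of smoothing, tightening and rounding solves all noisy grid models exactly. An explanation of the practical success of such methods must use more than planarity, bounded potentials and a fixed positive noise level.

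Our pairwise potentials are adversarial and not translation invariant. We do not prove hardness for purely i.i.d. instances such as the random benchmark of [18]. The exponent $c$ is also far below the value $1/2$ attained by dynamic programming. Whether noise permits time $2^{o(\sqrt n)}$ on grids remains open.
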